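# On Accelerated Proximal Methods for Angle-Bounded Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Proximal methods with Bregman distances converge at rate $O(1/k^2)$ for Lipschitz gradients of convex functions, and at rate $O(1/k)$ for Lipschitz monotone operators. We show that acceleration does not require the operator to be a gradient. If the derivative of a Lipschitz monotone operator has its numerical range in a sector of half-angle $\vartheta$, then a method with one projection and two operator evaluations per iteration has rate $O(1/k^{2-2\vartheta/\pi})$. This holds, with an absolute constant, for nonlinear operators, arbitrary norms and convex composite terms, provided that a solution exists or the Bregman distance is bounded. The method uses the Lipschitz constant, the angle and the horizon, and it stores all iterates. A Euclidean example shows that, for every $\vartheta$, the rate is optimal among deterministic methods in high dimension.

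**Key words.** Accelerated proximal gradient, variational inequality, angle-bounded operator, cyclic monotonicity, Bregman function, Wiener–Hopf factorization, iteration complexity.

## 1 Introduction

Let $\mathcal E$ be a real normed space, with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. Let $P:\mathcal E\to(-\infty,\infty]$ be proper, lower semicontinuous (lsc) and convex, with closed domain $X$. Fix a convex function $h$, differentiable near $X$, whose Bregman distance satisfies

$$D(x,y):=h(x)-h(y)-\langle\nabla h(y),x-y\rangle\ge\tfrac12\|x-y\|^2\quad\forall x,y\in X.\tag{1}$$

A *projection* is the minimization over $X$ of a linear function plus $aP+\beta h$, where $a\ge0$ and $\beta>0$. We assume that such minima are attained. Let $F:X\to\mathcal E^*$ satisfy, for some $L>0$,

$$\langle F(x)-F(y),x-y\rangle\ge0,\qquad\|F(x)-F(y)\|_*\le L\|x-y\|\quad\forall x,y\in X.\tag{2}$$

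Writing $\ell_F(x;y):=\langle F(y),x\rangle+P(x)$, we seek $x^*\in X$ such that

$$\ell_F(x;x^*)\ge\ell_F(x^*;x^*)\quad\forall x\in X.\tag{3}$$

When $F=\nabla f$, this is the problem of minimizing $f^P:=f+P$.

Tseng [24], building on Nesterov [22] and Auslender and Teboulle [3], proved that if $F=\nabla f$, then $k$ iterations with one projection each give an error of $O(LD/k^2)$. He obtained this both for the objective value and for a duality gap [24, Corollaries 1 and 3]. For general $F$ he extended Nemirovski's prox method [20] and obtained $O(LD/k)$ [24, Proposition 4]. The first result needs the derivative of $F$ to be exactly symmetric. The second gains nothing from its being nearly symmetric.

We replace symmetry by a quantitative condition. Let $K\subseteq X$ be a finite-dimensional convex set. By Rademacher's theorem, at almost every $x$ in its relative interior,

$$J(a,b):=\frac{d}{d\tau}\langle F(x+\tau a),b\rangle\Big|_{\tau=0}$$

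is a bilinear form on the directions parallel to $K$. For $\vartheta\in[0,\pi/2]$, we say that $F$ *has angle* $\vartheta$ if, for every such $K$ and almost every $x$,

$$\cos\vartheta\,|J(a,b)-J(b,a)|\le\sin\vartheta\,\big(J(a,a)+J(b,b)\big)\quad\forall a,b.\tag{4}$$

Equivalently, the numerical range of $J$ lies in the sector $|\arg\zeta|\le\vartheta$. This is the classical notion of angle-boundedness [1, 5], imposed on the derivative. Under (2), angle $\vartheta$ implies every larger angle. Here are three examples.

- Gradients have angle $0$, and every $F$ satisfying (2) has angle $\pi/2$.
- An operator is *$m$-cyclically monotone* if $\sum_{j=1}^m\langle F(x_j),x_j-x_{j+1}\rangle\ge0$ whenever $x_{m+1}=x_1$. Its derivative inherits this property, which for a linear map is equivalent to having angle $\pi/m$ [2].
- Let $F=(\nabla_u\phi,-\nabla_v\phi)$, where $\phi$ is $C^2$ and convex-concave. By the arithmetic-geometric mean inequality, $F$ has angle $\vartheta<\pi/2$ if $\phi_{uv}[a,b]^2\le\tan^2\vartheta\;\phi_{uu}[a,a]\,|\phi_{vv}[b,b]|$ for all $a,b$. Strong convexity is not required.

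Later work has found the best constant for Euclidean composite minimization [10]. Better exponents are known for matrix games [11], and for domains that are small relative to the norm in (2) [15, 17]. These geometric gains are absent on a Euclidean ball with the Euclidean norm.

The closest earlier results concern partial symmetry. Given a splitting $F=\nabla f+F_1$ with $F_1$ monotone and $L_1$-Lipschitz, Chen, Lan and Ouyang [8] obtain $O(L/k^2+L_1/k)$, which has order $1/k$ for any fixed $L_1>0$. For unconstrained linear equations, rates determined by the shape of the spectrum, including its corners, are classical [23]. Azizian et al. [4] use spectral shapes to accelerate linear games and, locally, nonlinear ones. We know of no global rate better than $1/k$ for the nonlinear class (2), (4) with a fixed $\vartheta>0$.

Our main result (Theorem 1) is the error bound

$$O\!\left(\frac{LD}{k^{\alpha}}\right),\qquad\alpha:=2-\frac{2\vartheta}{\pi},\tag{5}$$

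under (1), (2) and (4), when (3) has a solution or $D(\cdot,z_0)$ is bounded on $X$ for the starting point $z_0$. Up to an absolute constant, the rates in [24] are the endpoints $\vartheta=0$ and $\vartheta=\pi/2$. The rate $1/k^2$ persists as long as $\vartheta=O(1/\ln k)$, and $m$-cyclic monotonicity gives the rate $1/k^{2-2/m}$. Theorem 2 gives a matching lower bound for deterministic methods on high-dimensional Euclidean balls.

In place of an objective function, the proof uses a bilinear inequality in all iterates and operator values. Factoring such an inequality into causal parts is the multiplier technique of Zames and Falb [25], brought to optimization in [14]. The main new ingredient is a multiplier that is valid for nonlinear operators satisfying (4) and loses nothing in the angle.

## 2 Basic properties

Property 1 is the three-point inequality [7], [24, Property 1].

**Property 1** *Let $\psi$ be lsc, convex and finite on $X$, let $z\in X$, and let $z_+$ minimize $\psi+D(\cdot,z)$ over $X$. Then*

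$$\psi(z_+)-\psi(x)\le D(x,z)-D(x,z_+)-D(z_+,z)\quad\forall x\in X.$$

Property 2 is the Spitzer–Baxter identity [9, Section XVIII.3]. Given $q_j\ge0$, $j\in\mathbb Z$, with $\sum_jq_j<1$, the *$q$-walk* moves from $l$ to $l-j$ with probability $q_j$ and dies with the remaining probability. We write $q^{*m}$ for the $m$-fold convolution of $q$.

**Property 2** *Let $b_j$ be the probability that the $q$-walk started at $0$ enters the negative integers and first does so at $-j$. For $0\le\zeta\le1$,*

$$\ln\Big(1-\sum_{j\ge1}b_j\zeta^j\Big)=-\sum_{m\ge1}\frac1m\sum_{j\ge1}q_j^{*m}\zeta^j.\tag{6}$$

Call $H\in\Re^{k\times k}$ *dominant* if its off-diagonal entries are nonpositive, $H\mathbf1>0$, and $H^T\mathbf1\ge0$. Let $H_{[t]}$ be its principal submatrix on $\{t,\dots,k\}$. A Neumann series shows that $H_{[t]}^{-1}\ge0$ entrywise. Let $N(H)$ be the upper triangular matrix whose row $t$ is the first row of $H_{[t]}^{-1}$, preceded by zeros. Put $\theta(H):=N(H)H\mathbf1$.

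**Property 3** *If $H$ is dominant, then $H=B^T(I-A)$, where $B:=N(H)^{-T}$ is lower triangular and $A\ge0$ is strictly lower triangular. Moreover,*

$$\mathbf1-A\mathbf1=\theta(H)>0,\qquad 0<B_{tt}\le H_{tt},\qquad B\mathbf1\ge0.$$

**Proof.** Write $N=N(H)$. Row $t$ of $NH$ agrees with row $t$ of $I$ in columns $t,\dots,k$, and is nonpositive in the other columns. So $NH=I-A$ with $A$ as stated. Also $1=\sum_rN_{tr}H_{rt}\le N_{tt}H_{tt}$. This gives $\theta(H)>0$ and the bounds on $B_{tt}=1/N_{tt}$. Finally, $B\mathbf1=(I-A^T)^{-1}H^T\mathbf1\ge0$. ■

## 3 An ∞-memory method with one projection

Each dominant matrix defines a method. The matrix that gives (5) is constructed in Section 5.

**Algorithm 1** *Choose a dominant $H\in\Re^{k\times k}$ and $z_0\in X$. Take $A$, $B$ and $\theta=\theta(H)$ from Property 3. Let $a_t=\theta_t(B\mathbf1)_t$, $\beta=2L\max_t\theta_t^2B_{tt}$ and $e_0=0$. For $t=1,\dots,k$, compute*

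$$y_t=\sum_{r<t}A_{tr}x_r+\theta_tz_{t-1},\tag{7}$$

$$g_t=\theta_t\Big(\sum_{r<t}B_{tr}F(x_r)+B_{tt}F(y_t)\Big),\tag{8}$$

$$z_t=\arg\min_{x\in X}\big\{\langle g_t+e_{t-1},x\rangle+a_tP(x)+\beta D(x,z_{t-1})\big\},\tag{9}$$

$$x_t=\sum_{r<t}A_{tr}x_r+\theta_tz_t,\qquad e_t=\theta_tB_{tt}\big(F(x_t)-F(y_t)\big).\tag{10}$$

**Note 1:** By Property 3, $x_t$ and $y_t$ are convex combinations of points of $X$. Thus $F$ is evaluated only on $X$.

**Note 2:** For $H=I$, this is the forward-reflected-backward method [16] with a Bregman distance. For the bidiagonal matrix with $H_{tt}=t(t+1)/2$ and $H_{t,t-1}=-t(t-1)/2$, we get $\theta_t=2/(t+1)$, and (7), (10) become the interpolations of [24, Algorithm 1]. Evaluating the operator at both interpolated points follows [12].

**Proposition 1** *Under (1) and (2), the iterates of Algorithm 1 satisfy*

$$\sum_{r,t}H_{rt}\big(\ell_F(x_t;x_r)-\ell_F(x;x_r)\big)\le\beta D(x,z_0)\quad\forall x\in X.\tag{11}$$

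**Proof.** By (9) and Property 1,

$$\langle g_t+e_{t-1},z_t-x\rangle+a_t(P(z_t)-P(x))\le\beta\big(D(x,z_{t-1})-D(x,z_t)-D(z_t,z_{t-1})\big).$$

Put $z_{k+1}:=x$ and $d_t:=\|z_t-z_{t-1}\|$. Since $x_t-y_t=\theta_t(z_t-z_{t-1})$, we have $\|e_t\|_*\le\beta d_t/2$. Add $\langle e_t-e_{t-1},z_t-x\rangle$ to both sides, sum over $t$, and use (1):

$$\begin{aligned}\sum_{t=1}^k\big(\langle g_t+e_t,z_t-x\rangle+a_t(P(z_t)-P(x))\big)
&\le\beta D(x,z_0)+\sum_{t=1}^k\langle e_t,z_t-z_{t+1}\rangle-\frac\beta2\sum_{t=1}^{k+1}d_t^2\\
&\le\beta D(x,z_0).\end{aligned}$$

The last step uses $2d_td_{t+1}\le d_t^2+d_{t+1}^2$. Next, $g_l+e_l=\theta_l\sum_rB_{lr}F(x_r)$. By (10) and the convexity of $P$,

$$\theta_l(z_l-x)=\sum_t(I-A)_{lt}(x_t-x),\qquad\theta_l(P(z_l)-P(x))\ge\sum_t(I-A)_{lt}(P(x_t)-P(x)).$$

Substituting these relations, and using $B\mathbf1\ge0$ and $H=B^T(I-A)$, proves (11). ■

Call a dominant matrix $M$ *$\vartheta$-admissible* if

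$$\sum_{r,t}M_{rt}\langle F(x_r)-F(v),x_t-v\rangle\ge0\quad\forall v,x_1,\dots,x_k\in X\tag{12}$$

for every $\mathcal E$, $X$ and $F$ satisfying (2) and (4). Given such an $M$, let $\lambda=M\mathbf1$ and $\Lambda=\sum_t\lambda_t$. We measure accuracy by

$$\operatorname{res}(x):=\frac1\Lambda\sum_t\lambda_t\big(\ell_F(x_t;x_t)-\ell_F(x;x_t)\big),\tag{13}$$

whose supremum is the residual of an accuracy certificate in the sense of [21]. Below, $D_*$ denotes either $D(x^*,z_0)$ for a solution $x^*$ of (3), or $\bar D:=\sup_{x\in X}D(x,z_0)$.

**Corollary 1** *Assume (1), (2) and (4). Let $M$ be $\vartheta$-admissible, and run Algorithm 1 with $H=M+\operatorname{diag}(\lambda)$. Then*

$$\operatorname{res}(x)\le\frac{\beta}{2\Lambda}\big(D(x,z_0)+D_*\big)\quad\forall x\in X,\qquad\beta\le16L\max_tM_{tt}\,\theta_t(M)^2.\tag{14}$$

**Proof.** Let $R(x)=\Lambda\operatorname{res}(x)$, and let $S(x)$ be the left side of (11) with $M$ in place of $H$. Then $R+S\le\beta D(\cdot,z_0)$. Since $\lambda=M\mathbf1$, the function $R-S$ is constant. By (12),

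$$S(v)\ge\sum_t(M^T\mathbf1)_t\big(\ell_F(x_t;v)-\ell_F(v;v)\big).$$

The right side is nonnegative for $v=x^*$ by (3). It is also nonnegative for $v=\sum_t(M^T\mathbf1)_tx_t/\Lambda$, by Jensen's inequality. With either choice,

$$2R(x)=(R+S)(x)+(R-S)(v)\le(R+S)(x)+(R+S)(v)\le\beta\big(D(x,z_0)+D(v,z_0)\big).$$

This proves the first bound.

For the second, $M_{[t]}^{-1}-H_{[t]}^{-1}=M_{[t]}^{-1}(H-M)_{[t]}H_{[t]}^{-1}\ge0$. Hence $\theta(H)=2N(H)\lambda\le2\theta(M)$. Also $B_{tt}\le H_{tt}\le2M_{tt}$. ■

## 4 An inequality for angle-bounded operators

We first prove an analogue of (12) for curves. The curve is extended to a half-plane by solving an elliptic equation, and (4) is integrated over the resulting surface. Representing nonlocal operators by such extensions is a standard device [6, 13].

Fix $\vartheta\in(0,\pi/2]$ and an integer $n\ge1$. Put $\kappa=1/n$, $s=\sin\vartheta$ and $c=\cos\vartheta$. Constants implicit in $O(\cdot)$ and $\asymp$ are absolute.

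Let $Z$ be standard normal, and let $T>0$ be an independent random variable with $\mathsf Ee^{-aT}=e^{-\sqrt a}$ for $a\ge0$ (the one-sided $\frac12$-stable law). For a bounded measurable function $\xi$ on $\Re$ and $\eta\ge0$, put $V=\eta s\sqrt{2T}Z$ and

$$\mathcal K_\eta\xi(\tau)=\mathsf E\big[e^{-\kappa c\eta-\kappa^2\eta^2T-\kappa V}\xi(\tau-V)\big],\qquad\mathcal R\xi(\tau)=\int_0^\infty e^{-(1+\kappa)\eta}\,\mathcal K_\eta\xi(\tau-c\eta)\,d\eta.$$

Both operators are convolutions with nonnegative measures. Averaging over $Z$ and then over $T$ shows that their masses are $e^{-2\kappa c\eta}$ and $(1+\kappa+2\kappa c)^{-1}$, respectively.

The same computation describes their action on $e^{\kappa\tau}\xi(\tau)$. They multiply its Fourier transform by $e^{-\eta\nu(\omega)}$ and $(1+\mu(\omega))^{-1}$, where

$$\nu(\omega)=\kappa c+\sqrt{\kappa^2+s^2\omega^2},\qquad\mu(\omega)=\kappa+ic\omega+\sqrt{\kappa^2+s^2\omega^2}.\tag{15}$$

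In the next two lemmas, $K\ni0$ is a compact convex set in a finite-dimensional space. The operator $G$ is smooth near $K$ and monotone on $K$, with $G(0)=0$, and its derivative satisfies (4) at every point of $K$.

**Lemma 1** *If $\xi:\Re\to K$ is measurable and $e^{\kappa\tau}\xi\in L^2$, then*

$$\int e^{2\kappa\tau}\langle G(\xi),\xi-\mathcal R\xi\rangle\,d\tau\ge0.\tag{16}$$

**Proof.** Let $\zeta(\tau,\eta)=\mathcal K_\eta\mathcal R\xi(\tau)$. It takes values in $K$, because both masses are at most one and $0\in K$. With subscripts denoting partial derivatives, put

$$u=e^{\kappa\tau}\zeta,\qquad g=e^{\kappa\tau}G(\zeta),\qquad w=c(u_\tau-\kappa u)-u_\eta.$$

The Fourier transforms of $u$ and $w$ in $\tau$ are that of $e^{\kappa\tau}\xi$ multiplied by

$$\frac{e^{-\eta\nu}}{1+\mu}\qquad\text{and}\qquad\frac{(\mu-\kappa)e^{-\eta\nu}}{1+\mu}.$$

So $u$ and $w$ are $L^2$-continuous in $\eta\ge0$ and tend to zero as $\eta\to\infty$. For $\eta>0$, all their derivatives lie in $L^2$, locally uniformly in $\eta$. Since $G$ is Lipschitz and $G(0)=0$, the function $g$ has the same continuity and decay, and its first derivatives lie in $L^2$.

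The identity $(\nu-\kappa c)^2=\kappa^2+s^2\omega^2$ says that

$$(\partial_\tau+\kappa)\big(s^2(u_\tau-\kappa u)+cu_\eta\big)=w_\eta.$$

Apply (4) at the point $\zeta$, with $a=s\zeta_\tau$ and $b=\zeta_\eta$, and multiply by $e^{2\kappa\tau}/s$. This gives

$$\langle g_\tau-\kappa g,\ s^2(u_\tau-\kappa u)+cu_\eta\rangle-\langle g_\eta,w\rangle\ge0.$$

Integrating by parts in $\tau$ yields

$$-\int\big(\langle g,w_\eta\rangle+\langle g_\eta,w\rangle\big)\,d\tau\ge0.$$

Thus $\int\langle g,w\rangle\,d\tau$ is nonincreasing in $\eta$. It tends to zero, so it is nonnegative at $\eta=0$.

At $\eta=0$ we have $\zeta=\mathcal R\xi$ and $w+\kappa u=e^{\kappa\tau}(\xi-\mathcal R\xi)$. Monotonicity gives $\langle g,u\rangle\ge0$, and hence

$$\int e^{2\kappa\tau}\langle G(\mathcal R\xi),\xi-\mathcal R\xi\rangle\,d\tau\ge0.$$

By monotonicity again, replacing $G(\mathcal R\xi)$ with $G(\xi)$ does not decrease the integrand. ■

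We now specialize to step functions. Let $\chi$ be the function $e^{\kappa\tau}1_{[0,1)}(\tau)$, normalized in $L^2$, and define

$$q_j=\int_0^1\chi(\tau)^2\,(\mathcal R1_{[0,1)})(\tau+j)\,d\tau\ge0,\qquad j\in\mathbb Z.$$

The squared modulus of the Fourier transform of $\chi$ is

$$\varphi(\omega)=\frac{2\kappa(\cosh\kappa-\cos\omega)}{(\kappa^2+\omega^2)\sinh\kappa}.$$

The integer translates of $\chi$ are orthonormal, so $\sum_l\varphi(\omega+2\pi l)=1$. By Plancherel's theorem,

$$e^{\kappa j}q_j=\frac1{2\pi}\int\frac{\varphi(\omega)}{1+\mu(\omega)}e^{ij\omega}\,d\omega.$$

This sequence is summable, because $\chi$ is bounded with compact support and $(1+\mu)^{-1}$ is the transform of a finite measure. Periodization gives

$$\sigma(\omega):=1-\sum_je^{\kappa j}q_je^{-ij\omega}=\sum_{l\in\mathbb Z}\Big(\frac{\varphi\mu}{1+\mu}\Big)(\omega+2\pi l).\tag{17}$$

**Lemma 2**

**(a)** *If $\xi_l\in K$ and $\sum_le^{2\kappa l}\|\xi_l\|^2<\infty$, then*

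$$\sum_{l\in\mathbb Z}e^{2\kappa l}\Big\langle G(\xi_l),\ \xi_l-\sum_jq_j\xi_{l-j}\Big\rangle\ge0.\tag{18}$$

**(b)** *We have $1-\sum_jq_j\ge\kappa/2$, and $q_1$ is at least a positive absolute constant.*

**(c)** *For $|\omega|\le\pi$ and $\Omega:=\kappa+|\omega|$,*

$$\operatorname{Re}\sigma>0,\qquad|\sigma|\asymp\Omega,\qquad\sigma=\Omega\,e^{i(\pi/2-\vartheta)\operatorname{sgn}\omega}+O(\kappa+\Omega^2).$$

**Proof.** (a) Apply Lemma 1 to $\xi(\tau)=\xi_{\lfloor\tau\rfloor}$.

(b) The sum of the $q_j$ is the mass of $\mathcal R$, which is at most $1/(1+\kappa)$.

For the second claim, restrict the definition of $\mathcal R$ to $\frac12\le\eta\le\frac34$, $T\le1$ and $1\le\sqrt{2T}Z\le\sqrt2$. There the displacement $c\eta+V$ lies in $[\frac12,\frac32]$, and all exponential weights are bounded below. So the measure defining $\mathcal R$ gives $[\frac12,\frac32]$ a mass bounded below by an absolute constant.

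For each displacement $d$ in this interval, the set of $\tau\in[0,1)$ with $\tau+1-d\in[0,1)$ has length at least $\frac12$. Since $\chi^2\ge e^{-2}$ on $[0,1)$, the claim follows.

(c) We have $\operatorname{Re}\mu>0$ everywhere, so

$$\Big|\frac\mu{1+\mu}\Big|\le1,\qquad\operatorname{Re}\frac\mu{1+\mu}\ge\frac{|\mu|^2}{|1+\mu|^2}.$$

For $|\omega|\le\pi$ we have $|\mu|\asymp\Omega$ and $\varphi(\omega)\asymp1$. For $l\ne0$ we have $\varphi(\omega+2\pi l)=O(\Omega^2/l^2)$, and therefore $\varphi(\omega)=1-O(\Omega^2)$.

It follows from (17) that $\sigma=\mu+O(\Omega^2)$, and that $\operatorname{Re}\sigma$ is at least a constant times $\Omega^2$. The first fact gives $|\sigma|\asymp\Omega$ for small $\Omega$. The second, together with $|\sigma|\le1$, gives it for the remaining $\Omega$. Finally, $\mu=s|\omega|+ic\omega+O(\kappa)$. ■

## 5 An $O((L/\epsilon)^{1/\alpha})$ method

Inequality (18) involves infinitely many points. We will keep $O(n)$ of them and eliminate the others by means of the $q$-walk. The exponent $\alpha$ enters through the next estimate.

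**Lemma 3** *Let $p\in\mathbb Z$ and let $d\ge1$ be an integer. The probability that the $q$-walk started at $p$ visits no multiple of $d$ in $[p-n,p-1]$ is $O(d^2n^{-\alpha/2})$.*

**Proof.** With $b_j$ as in Property 2, let $\varepsilon=1-\sum_jb_je^{-\kappa j}$. We first show that $\varepsilon=O(\kappa^{\alpha/2})$.

Since $\sigma(0)>0$, we have $\sum_je^{\kappa j}q_j<1$. So the principal logarithm has the absolutely convergent expansion

$$\ln\sigma(\omega)=-\sum_{m\ge1}\frac1m\sum_je^{\kappa j}q_j^{*m}e^{-ij\omega}.$$

Put $\zeta=e^{-2\kappa}$. Identity (6), evaluated at $e^{-\kappa}$, becomes

$$\ln\varepsilon=\frac1{2\pi}\int_{-\pi}^\pi\ln\sigma(\omega)\,\frac{\zeta e^{i\omega}}{1-\zeta e^{i\omega}}\,d\omega.\tag{19}$$

The numbers $1-\zeta e^{\mp i\omega}$ have positive real part and modulus $\asymp\Omega$. They equal $\pm i\Omega\operatorname{sgn}\omega+O(\kappa+\Omega^2)$. Since $(\alpha-1)\pi/2=\pi/2-\vartheta$, Lemma 2(c) gives

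$$\ln\sigma=\frac\alpha2\ln(1-\zeta e^{-i\omega})+\Big(1-\frac\alpha2\Big)\ln(1-\zeta e^{i\omega})+O\Big(\Omega+\frac\kappa\Omega\Big).$$

Indeed, when $\Omega+\kappa/\Omega$ is small, this follows by expanding the logarithms. Otherwise, each of the three logarithms is $\ln\Omega+O(1)$.

Insert this formula in (19). By their power series, the first term contributes $\frac\alpha2\ln(1-\zeta^2)$ and the second contributes zero. The remainder contributes

$$O\Big(\int_{-\pi}^\pi(1+\kappa/\Omega^2)\,d\omega\Big)=O(1).$$

As $1-\zeta^2\le4\kappa$, we obtain $\varepsilon=O(\kappa^{\alpha/2})$.

The successive strict minima of the $q$-walk form a $b$-walk. Let $p-\Delta$ be the first of these minima that lies below $p$ and is a multiple of $d$, with $\Delta=\infty$ if there is none. Consider also the walk with the probability distribution $b'_j=b_je^{-\kappa j}/(1-\varepsilon)$, started at $p$. Let $S\ge1$ be its first positive hitting time of $d\mathbb Z$. Summing over paths,

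$$\mathsf Ee^{-\kappa\Delta}=\mathsf E(1-\varepsilon)^S\ge1-\varepsilon\,\mathsf ES.$$

Since $b'_1\ge q_1/e$, the $b'$-walk is irreducible modulo $d$. Its stationary law is uniform, so its mean return time is $d$. For $d\ge2$, conditioning on the first step shows that the mean time from $-1$ to $0$ is at most $d/b'_1$. By translation invariance, the same bound holds from any residue to the next. Hence $\mathsf ES\le d^2/b'_1=O(d^2)$, which is also true for $d=1$. Therefore

$$(1-e^{-1})\,\mathsf P(\Delta>n)\le1-\mathsf Ee^{-\kappa\Delta}=O(d^2\kappa^{\alpha/2}).\qquad■$$

For $j=0,\dots,\lceil\ln n\rceil$, let *block $j$* consist of the multiples of $d_j:=2^{\lfloor j/2\rfloor}$ in the interval $(-(j+1)n,-jn]$. List the points of all blocks as $p_1<\dots<p_k$. Then

$$n\le k\le\sum_j(n/d_j+1)\le4n+\lceil\ln n\rceil+1\le5n.$$

Let $\Pi_{rt}$ be the probability that the $q$-walk started at $p_r$ returns to $\{p_1,\dots,p_k\}$ at a positive time and first does so at $p_t$. Define

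$$M=\operatorname{diag}(e^{2\kappa p_t})\,(I-\Pi).\tag{20}$$

**Note 3:** The entries of $(I-\Pi)^{-1}$ are expected numbers of visits. Hence

$$(M^{-1})_{rt}=\frac{e^{-\kappa(p_r+p_t)}}{2\pi}\int_{-\pi}^\pi\frac{e^{i(p_r-p_t)\omega}}{\sigma(\omega)}\,d\omega.$$

So the coefficients of Algorithm 1 can be computed in advance from $\vartheta$ and $n$, by scalar integrals and linear algebra. The method is deterministic.

**Proposition 2** *The matrix (20) is $\vartheta$-admissible, and*

$$\mathbf1^TM\mathbf1\ge\frac1{2e^2},\qquad\max_tM_{tt}\,\theta_t(M)^2=O(n^{-\alpha}).\tag{21}$$

**Proof.** We first prove (12). Let $K$ be the convex hull of $0$ and the points $x_t-v$, and work in its linear span. Let $G(\xi)$ be the restriction of $F(v+\xi)-F(v)$ to that span.

We may assume that $G$ is as in Section 4. To see this, take a smooth probability density $\rho$ with compact support in the interior of $K$. Replace $G$ by

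$$\xi\mapsto\int G\big((1-\delta)\xi+\delta\xi'\big)\rho(\xi')\,d\xi',$$

minus its value at $0$. This map is smooth near $K$ and retains monotonicity and (4). It converges uniformly to $G$ as $\delta\to0$, and (12) passes to the limit.

For $l\in\mathbb Z$, start the $q$-walk at $l$. Give it the payoff $x_t-v$ if its first visit to $\{p_1,\dots,p_k\}$, time zero included, is at $p_t$. Give it the payoff $0$ if there is no visit. Let $\xi_l\in K$ be the expected payoff.

Up to a fixed factor, $\|\xi_l\|$ is at most $\sum_t\sum_{m\ge0}q^{*m}_{l-p_t}$. Since $\sum_je^{\kappa j}q_j<1$, the sequence $e^{\kappa l}\xi_l$ is summable, so Lemma 2(a) applies. By the Markov property, $\xi_l-\sum_jq_j\xi_{l-j}$ vanishes off $\{p_1,\dots,p_k\}$. At $l=p_r$ it equals $\sum_t(I-\Pi)_{rt}(x_t-v)$. Thus (18) is exactly (12).

We next check that $M$ is dominant. Its off-diagonal entries are nonpositive. The walk dies at its first step with probability at least $\kappa/2$, so

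$$(M\mathbf1)_t\ge\tfrac12\kappa e^{2\kappa p_t}>0.$$

For the column sums, apply (12) on $[0,1]$ to $F(x)=\min\{x/\delta,1\}$, with $v=0$, $x_t=1$, and all other points equal to $\delta$. Letting $\delta\to0$ gives $(M^T\mathbf1)_t\ge0$.

Summing the lower bound on $(M\mathbf1)_t$ over the $n$ points of block $0$ proves the first part of (21).

For the second part, $\theta_t(M)$ is the first entry of $(I-\Pi_{[t]})^{-1}$ applied to entries $t,\dots,k$ of $\mathbf1-\Pi\mathbf1$. This is the probability that the walk started at $p_t$ never visits $p_1,\dots,p_{t-1}$. Suppose that $p_t$ lies in block $j$, so that $M_{tt}\le e^{-2j}$.

If $j=\lceil\ln n\rceil$, then $M_{tt}\theta_t(M)^2\le n^{-2}\le n^{-\alpha}$. Otherwise, every multiple of $d_{j+1}$ in $[p_t-n,p_t-1]$ lies in block $j$ or block $j+1$. Lemma 3 then gives

$$M_{tt}\,\theta_t(M)^2=O\big(e^{-2j}d_{j+1}^4n^{-\alpha}\big)=O\big((4/e^2)^jn^{-\alpha}\big)=O(n^{-\alpha}).\qquad■$$

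For $\vartheta=0$ we use the matrix (20) of the angle $1/\ln(3n)$. This changes $n^{-\alpha}$ by a factor of at most $e^{2/\pi}$. Corollary 1 and Proposition 2 now give our main result.

**Theorem 1** *There is an absolute constant $C$ with the following property. Assume (1), (2) and (4) with $\vartheta\in[0,\pi/2]$, and let $n\ge1$. Run Algorithm 1 with $H=M+\operatorname{diag}(M\mathbf1)$, where $M$ is given by (20). Then it performs at most $5n$ projections and $10n$ evaluations of $F$, all in $X$, and*

$$\operatorname{res}(x)\le\frac{CL\,\big(D(x,z_0)+D_*\big)}{n^{2-2\vartheta/\pi}}\quad\forall x\in X.\tag{22}$$

*Here $D_*$ may be taken to be $\bar D$, or $D(x^*,z_0)$ for any solution $x^*$ of (3).*

We take $C$ large enough that $\beta/(2\Lambda)\le CLn^{-\alpha}$, which is what (14) and (21) provide. The next corollary translates (22) into the usual error measures. One of them is the dual gap function

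$$\operatorname{gap}(y):=\sup_{x\in X}\{\ell_F(y;x)-\ell_F(x;x)\}.$$

**Corollary 2** *In the setting of Theorem 1, let $\bar x=\sum_t\lambda_tx_t/\Lambda$.*

**(a)** *Suppose that $E(x,\cdot)$ is convex and $E(x,y)\le\langle F(y),y-x\rangle$ for all $x,y\in X$. Then $E(x,\bar x)+P(\bar x)-P(x)$ is at most the right side of (22). In particular,*

$$\operatorname{gap}(\bar x)\le2CL\bar D/n^\alpha.$$

*The same bound holds for the duality gap of a convex-concave problem with $F=(\nabla_u\phi,-\nabla_v\phi)$ and $P$ separable in $(u,v)$.*

**(b)** *Suppose that $F=\nabla f$ and $\vartheta=0$. Let $\ell_f(x;y)=f(y)+\langle\nabla f(y),x-y\rangle+P(x)$ and $\hat x=\sum_t(H^T\mathbf1)_tx_t/(2\Lambda)$. Then, whether or not a minimizer exists,*

$$f^P(\hat x)-f^P(x)\le f^P(\hat x)-\frac1\Lambda\sum_t\lambda_t\ell_f(x;x_t)\le\frac{CL\,D(x,z_0)}{n^2}\quad\forall x\in X.$$

**Proof.** (a) The first claim follows from (13) and Jensen's inequality. For the two special cases, take $E(x,y)=\langle F(x),y-x\rangle$ and $E((u,v),(u',v'))=\phi(u',v)-\phi(u,v')$, as in [24, Lemma 2].

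(b) In (11) we may replace $\ell_F$ by $\ell_f$. We have $\ell_f(x_t;x_r)\le f^P(x_t)$, with equality for $r=t$, and $H_{rt}\le0$ for $r\ne t$. So the left side of (11) is at least

$$\sum_t(H^T\mathbf1)_tf^P(x_t)-2\sum_r\lambda_r\ell_f(x;x_r).$$

Divide by $2\Lambda$ and use convexity. ■

Part (b) also recovers the duality gap bound of [24, Corollary 1(b)], up to the constant. Under the hypotheses there, $f=\max_v\phi(\cdot,v)$ and $\ell_f(x;x_t)\le\phi(x,v_t)+P(x)$, where $v_t$ is the maximizer at $x_t$. The required dual point is $\sum_t\lambda_tv_t/\Lambda$.

## 6 A worst-case example

The example is a fractional version of Nesterov's tridiagonal quadratic [22]. Its matrix is the shifted Grünwald difference matrix [18]. We combine it with the usual resisting rotation [19].

**Theorem 2** *Let $\vartheta\in[0,\pi/2]$ and $k\ge1$. Let $P$ be the indicator function of the Euclidean ball of radius $R$ about the origin, in dimension at least $3k+2$. For every deterministic method that evaluates $F$ at most $k$ times and returns $\bar x\in X$, there is an affine $F$ satisfying (2) and (4), in the Euclidean norm, such that*

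$$\operatorname{gap}(\bar x)\ge\frac{LR^2}{16e\,(2k+1)^{2-2\vartheta/\pi}}.$$

**Proof.** Let $d=2k+1$. Write $(1-\zeta)^\alpha=\sum_{l\ge0}c_l\zeta^l$ and $(1-\zeta)^{-\alpha}=\sum_{l\ge0}\gamma_l\zeta^l$. Define $F_0:\Re^d\to\Re^d$ by

$$F_0(x)_j=-\frac14\sum_{l\ge0}c_l\,x_{j-1+l},\qquad j=1,\dots,d,$$

with the conventions $x_0=1$ and $x_l=0$ for $l>d$. Its linear part is a Toeplitz matrix with symbol

$$-\tfrac14e^{-i\omega}(1-e^{i\omega})^\alpha=\tfrac14\big(2\sin\tfrac\omega2\big)^\alpha e^{i\vartheta(1-\omega/\pi)},\qquad0\le\omega\le2\pi.$$

The symbol has modulus at most $1$ and lies in the convex sector of half-angle $\vartheta$. By Parseval's identity, $F_0$ is $1$-Lipschitz and monotone, and has angle $\vartheta$.

For $m\le d$, let $u^{(m)}_j=\gamma_{m-j}/\gamma_m$ if $j\le m$, and $u^{(m)}_j=0$ otherwise. The numbers

$$\gamma_m=\prod_{l=1}^m\Big(1+\frac{\alpha-1}l\Big)$$

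are nondecreasing, so $\|u^{(m)}\|^2\le d$. They also satisfy $\gamma_d\le e\,d^{\alpha-1}$.

The two power series are reciprocal. Hence $F_0(u^{(d)})=0$, and the only nonzero entry of $F_0(u^{(k)})$ is $-1/(4\gamma_k)$, in position $k+1$. Let $u=(u^{(k)}+u^{(d)})/2$, so that $u_{k+1}=\gamma_k/(2\gamma_d)$. For every $x$ with $x_{k+1}=0$,

$$\langle F_0(u),x-u\rangle=\frac1{16\gamma_d}\ge\frac1{16e\,d^{\alpha-1}}.\tag{23}$$

Put $\delta=R/\sqrt d$ and $F(x)=L\delta\,UF_0(U^Tx/\delta)$, where $U$ has $d$ orthonormal columns. Every such $F$ satisfies (2) and (4).

We may assume that the method makes exactly $k$ queries, and we regard $\bar x$ as query $k+1$. After query $t$, choose column $t$ of $U$ orthogonal to the earlier columns and to all queries so far. Choose the columns after $k+1$ in the same way. The dimension permits this.

If $x_j=0$ for all $j\ge t$, then $F_0(x)_j=0$ for all $j>t$. So the answer to query $t$ depends only on the first $t$ columns, and the construction is consistent. At the end, $(U^T\bar x)_{k+1}=0$. Testing the gap at $\delta Uu\in X$ and using (23) gives the lower bound $L\delta^2/(16e\,d^{\alpha-1})$. ■

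For $h=\frac12\|\cdot\|_2^2$ and $z_0=0$, we have $\bar D=R^2/2$. Theorems 1 and 2 thus show that, as $\epsilon\to0$, the dimension-free deterministic complexity of reaching $\operatorname{gap}\le\epsilon$ on Euclidean balls is

$$\Theta\big((LR^2/\epsilon)^{\pi/(2\pi-2\vartheta)}\big),$$

uniformly in $\vartheta$. By the equivalence from [2] quoted in Section 1, for $m$-cyclically monotone operators it is $\Theta((LR^2/\epsilon)^{m/(2m-2)})$. For example, the exponent is $3/4$ when $m=3$ and $2/3$ when $m=4$.

## 7 Discussions and extensions

The kernel $h$ enters only through (1) and Property 1. The relaxed differentiability assumptions of [24, Section 7] can therefore be used here as well. They cover the entropy on a simplex.

Restarting gives linear convergence under strong monotonicity. Suppose that $\mathcal E$ is a Hilbert space, $h=\frac12\|\cdot\|^2$, and $F$ is also $\gamma$-strongly monotone. Then $\operatorname{res}(x^*)\ge\gamma\|\bar x-x^*\|^2$. By (22), $O((L/\gamma)^{1/\alpha})$ evaluations halve the distance to the solution.

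The greater generality has a cost. At $\vartheta=0$ we recover the order of Tseng's bounds but do not improve his numerical constant, and we use two evaluations per iteration where he uses one. We have not tracked the constant $C$. Algorithm 1 also stores all iterates, and iteration $t$ takes $O(t)$ vector operations in addition to its projection.

Can the rate (5) be attained with a bounded number of stored vectors? Can the block structure of a convex-concave problem be used to beat it? Theorem 2 does not exclude this, because it concerns general operators satisfying (2) and (4).
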